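# Removing Unstable Directions of the Proximal Map: A Complexity Threshold for Weakly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhu certify approximate local minima of weakly convex functions by the largest eigenvalue of the Jacobian of a proximal map. We ask how much of the spectrum of this Jacobian can be controlled efficiently when it is regular only at exponentially small scales. The average eigenvalue can always be controlled, by a perturbed proximal point algorithm. For a $1$-weakly convex function on $\mathbb R^d$, this leaves at most about $\delta d$ directions of curvature below $-(1-\delta)$. We prove that this count is optimal up to a factor $d^{o(1)}$: for every $\alpha>0$, reducing it below $\delta d^{1-\alpha}$ takes $2^{d^{\Omega(\alpha)}}$ queries. For each fixed $\delta\in(0,1)$, reducing it below $d^{1-\alpha}$ is PLS-complete. In particular, the largest-eigenvalue test is PLS-hard at every fixed nontrivial tolerance, even with no condition on the gradient.

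## 1 Introduction

Nonconvex problems in machine learning often have many saddle points, so one wants algorithms whose output has little negative curvature. For smooth functions this is achieved by cubic regularization [21] and by perturbed gradient descent [14]. At a fixed curvature tolerance, their cost is polynomial in the Lipschitz constant $\rho$ of the Hessian.

For nonsmooth weakly convex functions, Davis and Drusvyatskiy [7] showed that active strict saddles are unstable fixed points of the proximal point, proximal gradient and proximal linear maps. Huang and Zhu [13] made this quantitative. If $S$ is one of these maps, with step size $\eta$, they accept a nearly stationary point $x$ when
$$\lambda_{\max}(\nabla S(x))<1+\eta\sqrt{\rho\epsilon}.\tag{1.1}$$
They assume that $\nabla S$ is $\eta\rho$-Lipschitz near each critical point, and state an iteration bound $O(\epsilon^{-2}\log^4d)$. The size of these neighborhoods does not appear in the bound. Davis, Díaz and Drusvyatskiy [6] make it explicit in their analysis of the Moreau envelope, where it restricts the admissible tolerances.

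The neighborhoods can be exponentially small, yet the spectrum of $\nabla S$ is meaningful far outside them. The proximal point map, for instance, is differentiable almost everywhere. We therefore ask: *which eigenvalues of $\nabla S$ can an algorithm control without paying for the scale at which $\nabla S$ becomes regular?*

Several lower bounds are related to this question.

- Finding stationary points [12] and second-order stationary points [16, 17] is PLS-complete when the accuracy is exponentially small.
- Oracle lower bounds polynomial in $\rho$ are known when the dimension exceeds the number of queries [3].
- For Lipschitz functions, it is hard to get near an approximately stationary point [18].
- Goldstein second-order stationarity permits averaging the Hessians of nearby points. Algorithms for this relaxation appear in [10, 20], and lower bounds for deterministic methods in [11].

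We study the spectrum at a single point, allow randomization, and allow tolerances close to the weak convexity constant itself. Our **main contributions** are as follows.

1. A perturbed proximal point algorithm reaches a nearly stationary point where the average eigenvalue of $\nabla S$ is at most about one. It needs no active manifold and no regularity of $\nabla S$.
2. Markov's inequality turns this into a bound on the number of large eigenvalues. We prove that this bound is optimal in the query model up to a factor $d^{o(1)}$, over the whole range of tolerances. At a fixed tolerance, improving it by a power of $d$ is PLS-complete.
3. The test (1.1) remains PLS-hard at constant accuracy, under randomized reductions, for functions with active manifolds, the strict saddle property, and a Jacobian that is *constant* near each critical point.

**Notation:** We write $\|\cdot\|$ for Euclidean and operator norms, and $\lambda_{\min},\lambda_{\max}$ for extreme eigenvalues. A function $f$ is $\ell$-weakly convex if $f+\frac\ell2\|\cdot\|^2$ is convex. Its Moreau envelope is $f_\eta(x)=\min_y\{f(y)+\frac1{2\eta}\|y-x\|^2\}$, and the minimizer is $\mathrm{prox}_{\eta f}(x)$. The Laplacian is $\Delta$.

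## 2 Perturbed Proximal Algorithms

The three maps considered in [7, 13] are the following.

| Method | Objective | $S(x)$ |
|---|---|---|
| Proximal point | $f$ | $\mathrm{prox}_{\eta f}(x)$ |
| Proximal gradient | $g+\psi$ | $\mathrm{prox}_{\eta\psi}(x-\eta\nabla g(x))$ |
| Proximal linear | $h\circ F+\psi$ | $\operatorname{argmin}_y\ h(F(x)+\nabla F(x)(y-x))+\psi(y)+\frac1{2\eta}\lVert y-x\rVert^2$ |

Our upper bound uses the first map, with a perturbation at every step. Our lower bounds apply to all algorithms.

**Algorithm 1 (Perturbed proximal point algorithm).** Input: $y_0,\eta,\sigma,T$.

1. For $t=0,\dots,T-1$, draw $\xi_t\sim N(0,I)$ and set $x_t=y_t+\sigma\xi_t$ and $y_{t+1}=\mathrm{prox}_{\eta f}(x_t)$.
2. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$ and $u$ uniformly from $[0,1]$. Return $\hat x=y_\tau+\sigma\sqrt u\,\xi_\tau$.

## 3 Unstable Directions and the Index Problem

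We normalize the weak convexity constant to one. Restricting to smooth functions only strengthens a lower bound, and it lets us treat the three maps together.

**Definition 3.1 (Index problem).** Let $\mathcal F_d$ consist of the $f\in C^2(\mathbb R^d)$ such that $|f|\le1$, $\|\nabla^2f\|\le1$, and $\nabla^2f$ is $2^d$-Lipschitz. For an integer $k\ge1$ and $\delta\in(0,1)$, the problem $\mathrm{Index}(k,\delta)$ asks for a point at which $\nabla^2f$ has fewer than $k$ eigenvalues below $-(1-\delta)$.

For $f\in\mathcal F_d$ and $\eta<1$, the proximal point map has Jacobian $(I+\eta\nabla^2f(S(x)))^{-1}$. With $g=F=f$, $h=\mathrm{id}$ and $\psi=0$, the other two maps have Jacobian $I-\eta\nabla^2f(x)$. Thus Definition 3.1 bounds the $k$-th largest eigenvalue of $\nabla S$. In particular, if $x$ passes (1.1) and $\rho\epsilon<1$, then $x$ or $S(x)$ solves $\mathrm{Index}(1,1-\sqrt{\rho\epsilon})$. Smaller $\delta$ makes the problem easier, and at $\delta=0$ every point would be a solution.

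We use two models of computation.

- In the *query model*, a query at $x$ reveals the germ of $f$ at $x$, including all its derivatives. Algorithms may be randomized and must succeed with probability $2/3$.
- In the *program model*, the input is a program that evaluates $f$ at rational points to $p$ bits, in time polynomial in $p$ and the input length. Membership in $\mathcal F_d$ is a promise. The parameters $k$ and $\delta$ are rational numbers computable from $d$ in time $\mathrm{poly}(d)$.

**Definition 3.2 (Local search [8, 15]).** An instance consists of maps $V:\{0,1\}^n\to\{0,\dots,2^n-1\}$ and $N:\{0,1\}^n\to\{0,1\}^n$. A *local optimum* is a word $w$ with $V(N(w))\le V(w)$.

When $V$ and $N$ are given by circuits, finding a local optimum is PLS-complete.

## 4 Main Results

### 4.1 An Easy Case: The Average Eigenvalue

**Theorem 4.1.** Let $f:\mathbb R^d\to\mathbb R\cup\{\infty\}$ be proper, closed, $\ell$-weakly convex and bounded below. Let $0<\eta<1/\ell$, $S=\mathrm{prox}_{\eta f}$, $\epsilon>0$ and $\zeta\in(0,1]$. Run Algorithm 1 with
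$$\sigma^2=\frac{\eta^2(1-\eta\ell)^2\epsilon^2}{6d},\qquad T\ge\max\Big\{1,\frac{12\,(f_\eta(y_0)-\inf f)}{\eta(1-\eta\ell)^2\epsilon^2\zeta}\Big\}.$$
Then almost surely $\nabla S(\hat x)$ exists and is positive semidefinite, and
$$\mathbb E\|\nabla f_\eta(\hat x)\|^2\le\epsilon^2,\qquad \mathbb E\,\tfrac1d\operatorname{tr}\nabla S(\hat x)\le1+\zeta .$$

### 4.2 Complexity of Controlling Individual Eigenvalues

The next theorem says that little more can be achieved than what the trace gives.

**Theorem 4.2.** Fix $\alpha\in(0,1)$.

**(a)** If $k>\delta d+\frac12$, then $\mathrm{Index}(k,\delta)$ is solvable with $\mathrm{poly}(d)$ queries and in randomized polynomial time.

**(b)** If $k\le\delta d^{1-\alpha}$ and $d$ is large, then $\mathrm{Index}(k,\delta)$ requires $2^{\Omega(d^{\alpha/11})}$ queries.

**(c)** If $k\le\delta^8d^{1-\alpha}$ for all large $d$, then $\mathrm{Index}(k,\delta)$ is PLS-complete.

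For $k=1$, curvature at least $-1+\frac1{3d}$ is easy to reach, while curvature at least $-1+d^{-1+\alpha}$ needs superpolynomially many queries. As another example, it is PLS-hard to find a point with fewer than $d^{0.99}$ eigenvalues below $-0.99$. Unless PLS $=$ FP, no algorithm finds second-order stationary points of constant accuracy in time polynomial in $d$ and $\log\rho$.

We now return to the nonsmooth setting and the local hypotheses of [13].

**Theorem 4.3.** Fix rational $\gamma,\eta\in(0,1)$. There is a randomized polynomial-time reduction from local search to functions $\hat f(x,y)=g(x)+|y|$ on $\mathbb R^d\times\mathbb R$, where $g\in C^2$ is given by a program, $\|\nabla^2g\|\le1$, and $\hat f(0)-\inf\hat f\le1$. For each of the three maps $S$, the following hold.

1. With probability $1-o(1)$, the function $\hat f$ has the strict saddle property, $\{y=0\}$ is an active manifold at every critical point, and $\nabla S$ is constant on a ball of radius $2^{-\mathrm{poly}(n)}$ around each critical point.
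2. Any rational point with $\lambda_{\max}(\nabla S)\le1+\eta\gamma$ yields a local optimum in polynomial time.

**Remark 4.4.** On these instances the local Lipschitz condition holds for every $\rho>0$. Taking $\rho=1$, $\epsilon=1/4$ and $\gamma=1/2$ shows that the bound of [13] must be read with $\epsilon$ small relative to the neighborhoods of regularity, as in [6]. No algorithm can replace this restriction by a cost polylogarithmic in their inverse radius, unless PLS has randomized polynomial-time algorithms.

### 4.3 Proof Sketch

All the lower bounds follow from one construction.

**Proposition 4.5.** Fix $A\ge1$. Let $n$ be large, $\delta\in[n^{-A},1)$, and let $(V,N)$ be a local search instance. There is $f\in C^4(\mathbb R^{d_0})$ with the following properties.

1. We have $|f|,\|\nabla f\|\le2^{-n}$, $\ -I\preceq\nabla^2f\preceq I/n$, and $\|\nabla^3f\|,\|\nabla^4f\|\le2^{n^3}$.
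2. The germ of $f$ at any point is determined by $\mathrm{poly}(n)$ adaptive queries to $(V,N)$.
3. If $\lambda_{\min}(\nabla^2f(y))\ge-(1-\delta)$, then any point within $2^{-2n^3}$ of $y$ yields a local optimum after $\mathrm{poly}(n)$ queries.

One can take $d_0\le n^{11}/\delta$. Alternatively one can take $d_0\le n^{54}/\delta^8$, and then both the evaluation of $f$ and the procedure in part 3 run in polynomial time.

We split the variables into blocks. A block stores a word $w$ when it lies unusually close to a set $\mathcal C_w$. Every point is almost that close to every $\mathcal C_w$, so a weak signal creates curvature that persists until a word is stored. A block can send this signal to a block of twice its scale, and a chain of blocks therefore amplifies it exponentially.

There are $n+1$ chains, acting as the digits of a counter. Chain $j$ accepts only words whose value exceeds by at least $2^j$ the values stored at the ends of higher chains. If strong curvature is absent and no local optimum is stored, a carry propagates through all the digits. This forces some value of $V$ to be at least $2^n$, which is impossible.

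Chains of hidden directions are familiar from [4], codes are used for hardness at constant accuracy in [22], and hierarchies of verifiable checkpoints appear in [5]. Our explicit sets use Reed–Solomon and Hadamard codes as in [24]. The last step is a regularization in the manner of [19].

## 5 Conclusion and Future Directions

Without quantitative regularity, the average eigenvalue of the proximal Jacobian can be controlled, and the resulting count of unstable directions is optimal up to $d^{o(1)}$. Three questions remain open.

1. Theorem 4.2 does not decide the range $k=cd$ with constants $0<c<\delta$.
2. The factor $\delta^8$ in part (c) comes from the explicit code in Lemma B.1. An efficient version of the random family in that lemma would extend PLS-completeness to the range of part (b).
3. Our instances are general programs. We do not know whether the same hardness holds for a maximum of polynomially many quadratics.

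## A Preliminaries

**Proximal maps [7].** Let $\eta\ell<1$ and $S=\mathrm{prox}_{\eta f}$. Then $S=\mathrm{id}-\eta\nabla f_\eta$, and both $S$ and $\eta\nabla f_\eta$ are $(1-\eta\ell)^{-1}$-Lipschitz. The map $S$ is the gradient of the convex function $\frac12\|\cdot\|^2-\eta f_\eta$. Hence $\nabla S$ exists and is positive semidefinite almost everywhere.

**Active manifolds [7].** A $C^2$ manifold through a critical point is *active* if, near that point, $f$ is $C^2$ along the manifold and the subgradients off it are bounded away from zero. The *strict saddle property* means that every critical point is a local minimizer or has a direction of negative curvature along an active manifold.

**Local search [1, 2].** A randomized algorithm needs $2^{\Omega(n)}$ queries to $(V,N)$ to find a local optimum with probability $2/3$.

**List decoding [23, 24].** Let $q>n$ be prime and $E\subseteq\mathbb F_q^2$. All polynomials of degree at most $n$ whose graphs contain more than $\sqrt{2n|E|}$ points of $E$ can be listed in time $\mathrm{poly}(q)$.

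**Convex minimization [9].** The ellipsoid method approximates the minimizer of a Lipschitz, strongly convex function on a ball from approximate function values. Its cost is polynomial in the dimension, the number of output bits, and the logarithms of the radius and the two constants.

## B Proofs of the Main Results

Throughout, $\chi$ is a fixed nondecreasing piecewise polynomial of class $C^4$, with rational coefficients, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

### B.1 Proof of Theorem 4.1

Since $\nabla f_\eta$ is Lipschitz, the heat equation gives
$$\mathbb Ef_\eta(y+\sigma\xi)-f_\eta(y)=\frac{\sigma^2}2\int_0^1\mathbb E\,\Delta f_\eta(y+\sigma\sqrt u\,\xi)\,du .$$
Here $\Delta f_\eta=(d-\operatorname{tr}\nabla S)/\eta$ almost everywhere. We also have
$$f_\eta(S(x))\le f(S(x))=f_\eta(x)-\tfrac\eta2\|\nabla f_\eta(x)\|^2 .$$
Summing these relations over the iterations yields
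$$\mathbb E\operatorname{tr}\nabla S(\hat x)+\frac{\eta^2}{\sigma^2}\mathbb E\|\nabla f_\eta(x_\tau)\|^2\le d+\frac{2\eta(f_\eta(y_0)-\inf f)}{\sigma^2T}\le(1+\zeta)d .$$
Both terms on the left are nonnegative, which proves the trace bound. Since $\|\hat x-x_\tau\|\le\sigma\|\xi_\tau\|$,
$$\mathbb E\|\nabla f_\eta(\hat x)\|^2\le\frac{4d\sigma^2}{\eta^2}+\frac{2d\sigma^2}{\eta^2(1-\eta\ell)^2}\le\epsilon^2.\qquad\blacksquare$$

### B.2 Proof of Theorem 4.2

**(a)** Apply Theorem 4.1 with $\ell=\epsilon=1$ and $\zeta=1-\eta=1/(16d)$. Let $\nu$ count the eigenvalues of $\nabla^2f(S(\hat x))$ below $-(1-\delta-\zeta)$. Each contributes at least $1/(\delta+2\zeta)$ to $\operatorname{tr}\nabla S(\hat x)$. Hence
$$\mathbb E\nu\le(1+\zeta)(\delta+2\zeta)d\le\delta d+\tfrac14 .$$
By Markov's inequality, $\nu\le\delta d+\frac12<k$ with probability at least $1/(6d)$. We repeat the run $O(d)$ times. The margin $\zeta$ lets us recognize a successful run from a finite-difference Hessian.

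Each proximal step is a strongly convex minimization. Errors grow by a factor at most $16d$ per step, so polynomially many bits suffice.

**(b)** Put $n=\lfloor d^{\alpha/11}\rfloor$. Then $d=\mathrm{poly}(n)$ and $\delta\ge1/d$, so Proposition 4.5 applies, and $kd_0\le d$. Consider
$$f^\oplus(y^1,\dots,y^k,y')=f(y^1)+\dots+f(y^k),$$
where $y'$ collects the unused coordinates. This function belongs to $\mathcal F_d$. At any solution of $\mathrm{Index}(k,\delta)$, some component $y^i$ satisfies $\lambda_{\min}(\nabla^2f(y^i))\ge-(1-\delta)$, and so yields a local optimum. A query to $f^\oplus$ costs $\mathrm{poly}(n)$ queries to $(V,N)$. The lower bound for local search completes the proof.

**(c)** For hardness, take $d=n^{\lceil54/\alpha\rceil}$ and use the polynomial-time version of Proposition 4.5. Again $kd_0\le d$, and the same direct sum applies.

For membership, put $\gamma=1-\delta$, $\rho=2^d$ and $c=\gamma^3/(24\rho^2)$. If $\lambda_{\min}(\nabla^2f(x))<-\gamma$, we can compute a direction of curvature at most $-\gamma/2$. One of the two steps of length $\gamma/\rho$ along it lowers $f$ by at least $2c$.

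Round points to a sufficiently fine dyadic grid, and let $\bar f$ be a sufficiently accurate dyadic approximation of $f$. The rounded step moves by at most $2$ and lowers $\bar f$ by at least $c$. Take as states the grid points with $\|x\|\le2(\bar f(0)-\bar f(x))/c$. They have polynomial bit length and are closed under such steps.

The neighbor of a state is the result of this step when it lowers $\bar f$ by at least $c$, and is the state itself otherwise. Invalid strings receive the worst value and have the origin as their neighbor. Every local optimum of $-\bar f$ then solves the problem. $\blacksquare$

### B.3 Proof of Theorem 4.3

Pad the instance so that $n$ is large. Take the polynomial-time function $f$ of Proposition 4.5 with $\delta=1/n$, and write $d=d_0$, $B=2^{n^3}$ and $\vartheta=2^{-d^2}$.

*Making $f$ quadratic off thin walls.* For a small power of two $\omega$, define
$$\pi(s)=i\omega+\omega\,\chi\Big(\frac{s-i\omega}{\vartheta\omega}\Big)\quad\text{for } s\in[i\omega,(i+1)\omega),$$
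and apply $\pi$ coordinatewise. Let $T_p$ be the second-order Taylor polynomial of $f$ at $p$, and put $\tilde f(x)=T_{\pi(x)}(x)$.

We have $\nabla_pT_p(x)=\frac12\nabla^3f(p)[x-p,x-p]$. So for $\|x-p\|\le e\le1$, the function $T_p(x)-f(x)$ is $O(Be^3)$, and its first and second derivatives in $(p,x)$ are $O(Be^2)$ and $O(Be)$. Here $e=\sqrt d\,\omega$, while $\pi'=O(1/\vartheta)$ and $\pi''=O(1/(\omega\vartheta^2))$. The chain rule gives
$$\|\tilde f-f\|_{C^2}=O(Bd\omega/\vartheta^2).$$
Choose $\omega=2^{-\mathrm{poly}(n)}$ so that this is at most $2^{-n}$.

Let $W$ be the set of points with some coordinate within $2\vartheta\omega$ of $\omega\mathbb Z$. On the ball of radius $\vartheta\omega$ around any point outside $W$, the function $\tilde f$ is quadratic.

*Tilting.* Draw $v$ uniformly from the grid of mesh $2^{-p}$ in $[0,2^{-n})^d$, where $p$ is a large polynomial in $n$. Set
$$g(x)=\tilde f(x)+\tfrac1{2n}\|x\|^2-\langle v,x\rangle .$$
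Then $\|\nabla^2g\|\le1$ and $g(0)-\inf g\le1$. The critical points of $g$ lie in $[-1,1]^d$ and solve $\Gamma(x)=v$, where $\Gamma(x)=\nabla\tilde f(x)+x/n$ is $1$-Lipschitz.

The set $W\cap[-1,1]^d$ is covered by $4d\vartheta(2/(\vartheta\omega))^d$ cubes of side $\vartheta\omega$. The image of each under $\Gamma$ contains at most $(2\sqrt d\,\vartheta\omega2^p)^d$ grid points. Hence $W$ contains a critical point with probability at most
$$4d\vartheta(4\sqrt d\,2^n)^d=o(1).$$

Outside $W$, at most $(3/\omega)^d$ quadratic pieces meet $[-1,1]^d$. On a piece where $\nabla^2g$ is singular, $\Gamma$ takes values in a hyperplane, which contains $v$ with probability at most $2^{n-p}$. Thus, with probability $1-o(1)$, all critical points of $g$ are nondegenerate and lie outside $W$.

*Conclusion.* On this event $\hat f$ has the strict saddle property with active manifold $\{y=0\}$. For the proximal gradient map take $\psi=|y|$. For the proximal linear map take $F(x,y)=(g(x),y)$ and $h(a,b)=a+|b|$. All three maps soft-threshold $y$, and act on $x$ by $\mathrm{prox}_{\eta g}$ or by a gradient step. They are therefore affine within distance $2^{-\mathrm{poly}(n)}$ of each critical point. This proves part 1.

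If $\lambda_{\max}(\nabla S(x,y))\le1+\eta\gamma$, then $\nabla^2g\succeq-\gamma I$ at $x$ or at $\mathrm{prox}_{\eta g}(x)$. At that point,
$$\lambda_{\min}(\nabla^2f)\ge-\gamma-2/n\ge-(1-\delta).$$
We can approximate the point in polynomial time, and Proposition 4.5 gives part 2. $\blacksquare$

### B.4 Proof of Proposition 4.5

Set
$$R=\lceil n^6/\delta\rceil,\qquad L=n^4,\qquad\beta=2^n .$$
The symbols $\mathrm{poly}(n)$ and $o(1)$ depend only on $A$. Words range over $\{0,1\}^n$.

#### Step 1: Storing words

**Lemma B.1 (Covering family).** There are $m,P$ with $m,P,1/P\le\mathrm{poly}(n)$, and sets $\mathcal C_w\subset\mathbb R^m$, each a union of at most $e^{\mathrm{poly}(n)}$ translates of $P\mathbb Z^m$, such that for every $z\in\mathbb R^m$:

1. $\operatorname{dist}(z,\mathcal C_w)\le R$ for every $w$;
2. all $w$ with $\operatorname{dist}(z,\mathcal C_w)^2\le R^2-R$ belong to a list $\mathcal L(z)$ of $\mathrm{poly}(n)$ words.

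One can take $m=8nR$. Alternatively one can take $m=O(n^2R^8)$, with the translates and the lists computable in polynomial time.

*Proof.* **Random family.** Take $m=8nR$ and $P=4R$, and work on the torus $\mathbb R^m/P\mathbb Z^m$. Let each $\mathcal C_w$ consist of $J$ independent uniform points. Choose $J=e^{O(m\log m)}$ so that the expected number in a ball of radius $R-\frac18$ lies in $[m^2,2m^2]$. Fix a $\frac18$-net of size $e^{O(m\log m)}$.

A given net point is farther than $R-\frac18$ from a given $\mathcal C_w$ with probability at most $e^{-m^2}$. It is within $R-\frac38$ of $\mathcal C_w$ with probability at most
$$2m^2\Big(1-\frac1{4R}\Big)^m\le2m^2e^{-2n}\le2^{-n}/e .$$
So the latter event holds for $m^2$ different words with probability at most $e^{-m^2}$. A union bound over the net and the words proves both claims, since $\sqrt{R^2-R}\le R-\frac12$.

**Explicit family.** Put $\tau=1/(12R)$, let $q$ be the least prime above $8n/\tau^4$, and index $m=q^2$ coordinates by $(\mu,\nu)\in\mathbb F_q^2$. Let $p_w$ be the polynomial of degree less than $n$ with coefficient vector $w$. Define
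$$c(w,\theta)_{\mu\nu}=\frac{\nu p_w(\mu)+\theta}q \bmod 1,\qquad\mathcal C_w=\bigcup_{\theta\in\mathbb F_q}P\,(c(w,\theta)+\mathbb Z^m),$$
where $mP^2\bar e=R^2$ and $\bar e=\frac1{12}+\frac1{6q^2}$.

Let $e(w,\theta)$ be the average over coordinates of $\operatorname{dist}(z_{\mu\nu}/P-c(w,\theta)_{\mu\nu},\mathbb Z)^2$. Then $\operatorname{dist}(z,\mathcal C_w)^2=mP^2\min_\theta e(w,\theta)$. We use the expansion
$$\operatorname{dist}(s,\mathbb Z)^2=\frac1{12}+\sum_{\kappa\ge1}\frac{(-1)^\kappa}{\pi^2\kappa^2}\cos2\pi\kappa s .$$
Averaging over $\theta$ removes all frequencies not divisible by $q$. Hence $\min_\theta e(w,\theta)\le\bar e$, which proves claim 1.

Now suppose $\operatorname{dist}(z,\mathcal C_w)^2\le R^2-R$. Then $e(w,\theta)\le\frac1{12}-\frac1{16R}$ for some $\theta$. Frequencies above $4R$ contribute at most $\frac1{32R}$, and the coefficients have absolute sum $\frac16$. So for some $\kappa\le4R$,
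$$\frac1q\sum_\mu|u_\mu(p_w(\mu))|\ge2\tau,\qquad\text{where }\ u_\mu(\xi)=\frac1q\sum_\nu e^{2\pi\mathrm i\kappa(z_{\mu\nu}/P-\nu\xi/q)} .$$
Since $|u_\mu|\le1$, at least $\tau q$ values of $\mu$ satisfy $|u_\mu(p_w(\mu))|\ge\tau$.

Compute a set $E$ containing every pair $(\mu,\xi)$ with $|u_\mu(\xi)|\ge\tau$, and no pair with $|u_\mu(\xi)|<\tau/2$. As $\kappa<q$, Parseval's identity gives $\sum_\xi|u_\mu(\xi)|^2=1$, so $|E|\le4q/\tau^2$. The graph of $p_w$ contains at least $\tau q>\sqrt{2n|E|}$ points of $E$. List decoding for each $\kappa\le4R$ proves claim 2. $\blacksquare$

Define
$$\bar r_w(z)=\frac{R^2-\operatorname{dist}(z,\mathcal C_w)^2}{2R}\in[0,R/2],\qquad r_w(z)=\frac1\beta\log\sum_{y\in\mathcal C_w}\exp\Big(\beta\,\frac{R^2-\|z-y\|^2}{2R}\Big).$$
For a function $r$ on $\mathbb R^m$, write
$$\mathcal E(r)=\|\nabla r\|^2+\beta^{-1}\Delta r=\beta^{-2}e^{-\beta r}\Delta e^{\beta r}.$$

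**Lemma B.2.** Uniformly in $w$ and $z$,
$$\bar r_w\le r_w\le\bar r_w+o(1),\qquad\nabla^2r_w\succeq-I/R,\qquad\mathcal E(r_w)\ge1-2r_w/R-o(1),$$
and $\|\nabla^ir_w\|\le\mathrm{poly}(n)\beta^{i-1}$ for $1\le i\le4$. In particular, $r_w(z)\le\frac12+o(1)$ for $w\notin\mathcal L(z)$.

*Proof.* Over one translate of $P\mathbb Z^m$, the sum factors over coordinates. In each factor, number the terms by $l\in\mathbb Z$, with $l=0$ at the nearest point. Since $\beta P^2\ge2R$, the $l$-th term is at most $e^{-|l|(|l|-1)}$ times the largest. Hence the whole sum is at most $e^{\mathrm{poly}(n)}$ times its largest term, which gives the first claim.

Draw $y$ with probability proportional to its term, and put $Y=(y-z)/R$. The same estimate gives $\mathbb E\|Y\|^4\le\mathrm{poly}(n)$. We have
$$\nabla r_w=\mathbb EY,\qquad\nabla^2r_w=\beta\operatorname{Cov}Y-I/R .$$
For $i=3,4$, the derivative $\nabla^ir_w$ is $\beta^{i-1}$ times the $i$-th cumulant of $Y$. Finally, $\mathcal E(r_w)=\mathbb E\|Y\|^2-m/(\beta R)$, and $\|Y\|^2\ge1-2\bar r_w/R$. $\blacksquare$

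#### Step 2: The construction

Define convex nondecreasing functions $\phi$ and $\Psi$ by
$$\phi'(a)=\chi(a-1),\quad\phi(2)=2,\qquad\Psi''(t)=\chi(t-2)-\chi(t-2-L),\quad\Psi=0\text{ on }(-\infty,2].$$
The function $\phi$ is constant on $(-\infty,1]$ and is the identity on $[2,\infty)$. We have $0\le\Psi'\le L$ everywhere, while $\Psi''=1$ and $\Psi'\ge1$ on $[4,L]$. The function $\Theta(t)=t-\Psi(t)/L$ is nondecreasing, with
$$\Theta\le L+3,\qquad\Theta(L/2)\ge3L/8.\tag{B.1}$$

For a family $a(w)$ indexed by words, let
$$\operatorname{smax}a=\frac1\beta\log\sum_we^{\beta\phi(a(w))}.$$
This is convex and nondecreasing in $a$, and its partial derivatives sum to at most one. Moreover, $\max a\le\operatorname{smax}a\le\max(2,\max a)+o(1)$.

*Blocks.* The variable $x$ consists of blocks $x_b\in\mathbb R^m$, indexed by $b=(j,i)$ with $0\le j\le n$ and $0\le i\le(j+1)n$. There are $K\le n^3$ blocks, so $d_0=Km$ satisfies the stated bounds. Put
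$$s_b=2^{\,i-n^2-3n}\le2^{-2n},\qquad z_b=x_b/s_b .$$
The blocks with first index $j$ form *chain $j$*. Its last block is *register $j$*, and we write $H_j(w)=r_w(z_{(j,(j+1)n)})$. For $i\ge1$, let $b^-=(j,i-1)$. Assign the thresholds $\theta_b=2,4,\dots,2K$ to the blocks in lexicographic order. All of them are less than $L/2$.

*Penalties.* Let $\mathcal B_j(w)$ be the set of pairs $(j',w')$ with $j'>j$ and $V(w')>V(w)-2^j$. Call $w$ *$(j,\theta)$-free* if $H_{j'}(w')\le\theta$ for all these pairs. Define
$$\Pi_j^\theta(w)=R\,\chi\Big(\sum_{(j',w')\in\mathcal B_j(w)}\chi\big(H_{j'}(w')-\theta\big)\Big).$$
This penalty is $0$ if $w$ is $(j,\theta)$-free, and is $R$ if $w$ is not $(j,\theta+1)$-free.

*Scores.* For $b=(j,i)$, set
$$\begin{aligned}\tilde a_b(w)&=r_w(z_b)-\Pi_j^{\theta_b+1}(w),&\tilde t_b&=\operatorname{smax}\tilde a_b,\\ a_b(w)&=r_w(z_b)+D_b(w)-\Pi_j^{\theta_b}(w),&t_b&=\operatorname{smax}a_b .\end{aligned}$$
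For $i\ge1$, the *drive* $D_b$ is
$$D_b(w)=\tfrac14\Big(\tilde a_{b^-}(w)-\Psi(\tilde t_{b^-})/L\Big).$$
For $i=0$, put $D_b(0^n)=4$, and for $w\neq0^n$ put
$$D_b(w)=4\chi\Big(\sum_{j'=0}^n\ \sum_{w':N(w')=w}\chi\big(H_{j'}(w')-1\big)\Big).$$
By (B.1), $D_b\le(L+3)/4$ in all cases. Consequently a score with penalty $R$ is negative. Note that neither the drive nor the penalty in $a_b$ depends on $z_b$.

Finally, define
$$U(x)=\sum_bs_b^2\big[\Psi(t_b)+\Psi(\tilde t_b)\big].$$

#### Step 3: Curvature of $U$

**Lemma B.3 (Near convexity).** We have $\nabla^2U\succeq-(3L/R)I$. The same bound holds if any one term $s_b^2\Psi(t_b)$ is omitted.

*Proof.* Fix a direction $v$, and let a double dot denote the second derivative along $v$.

The sums defining the penalties and the drives with $i=0$ have $\mathrm{poly}(n)$ nonzero terms. By Lemma B.2, these functions have Hessians of norm at most $\mathrm{poly}(n)\beta$ in the $z$ variables. Those used in block $b$ depend only on registers of scale at least $2^ns_b$. Their second derivatives along $v$ are therefore at most $\mathrm{poly}(n)2^{-n}\|v\|^2/s_b^2$ in absolute value.

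Put
$$e_b=s_b^{-2}\big(\|v_b\|^2/R+2^{-n/2}\|v\|^2\big).$$
Then $\ddot{\tilde a}_b(w)\ge-e_b$ for all $w$. The map $\Psi\circ\operatorname{smax}$ is convex and nondecreasing, and its partial derivatives sum to at most $L$. Writing $\tilde Q_b=\Psi(\tilde t_b)$ and $Q_b=\Psi(t_b)$, we obtain
$$G_b:=\ddot{\tilde Q}_b+Le_b\ge0 .$$

For $i\ge1$, the definition of the drive gives $\ddot D_b(w)\ge-G_{b^-}/(4L)$. Hence $\ddot a_b(w)\ge-e_b-G_{b^-}/(4L)$. Since $s_b^2=4s_{b^-}^2$,
$$s_b^2\ddot Q_b\ge-Ls_b^2e_b-s_{b^-}^2G_{b^-}.$$
For $i=0$ the same inequality holds without the last term.

In the sum over blocks, each negative term $-s_{b^-}^2G_{b^-}$ is cancelled by the contribution of $\tilde Q_{b^-}$. Therefore
$$\ddot U\ge-2L\sum_bs_b^2e_b\ge-(3L/R)\|v\|^2 .$$
Omitting a term $Q_b$ only removes a nonpositive lower bound from this sum. $\blacksquare$

Call $b=(j,i)$ *driven* if some $(j,\theta_b)$-free word $w$ has $D_b(w)\ge4$.

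**Lemma B.4 (Propagation).** Suppose $\lambda_{\max}(\nabla^2U(x))<\frac12$ and $b=(j,i)$ is driven. Then some $(j,\theta_b+1)$-free word $w$ has $r_w(z_b)\ge L/2$. If $b$ is not a register, then $(j,i+1)$ is driven.

*Proof.* Since $b$ is driven and $r_w\ge0$, we have $t_b\ge4$. Suppose the first claim fails. Then every word has $a_b(w)<0$ or $r_w(z_b)<L/2$, so $4\le t_b\le L$.

We now differentiate in $z_b$ only. The exponential form of $\mathcal E$ gives
$$\mathcal E(t_b)=\sum_w\pi_w\,\mathcal E\big(\phi(a_b(w))\big),\qquad\pi_w=e^{\beta(\phi(a_b(w))-t_b)},\quad\sum_w\pi_w=1 .$$
Words with $a_b(w)\le2$ have total weight at most $2^ne^{-2\beta}$, and their values of $\mathcal E$ are at least $-m/(\beta R)$. For every other word, $\phi(a_b(w))$ is locally $r_w$ plus a constant, and $r_w<L/2$. Lemma B.2 then gives $\mathcal E(t_b)\ge1-o(1)$.

It follows that $\|\nabla t_b\|^2\ge\frac34$ or $\Delta t_b\ge\beta/5$. We also have $\nabla^2t_b\succeq-I/R$ and
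$$\nabla^2\Psi(t_b)=\nabla t_b\nabla t_b^\top+\Psi'(t_b)\nabla^2t_b,\qquad1\le\Psi'(t_b)\le L .$$
In the first case this matrix has an eigenvalue at least $\frac34-L/R$. In the second it has one at least $\beta/(5m)\ge1$. The matrix is also the Hessian of $s_b^2\Psi(t_b)$ in $x_b$. Lemma B.3, applied to the rest of $U$, gives
$$\lambda_{\max}(\nabla^2U)\ge\tfrac34-4L/R>\tfrac12,$$
a contradiction. This proves the first claim.

The word just found has $\tilde a_b\ge L/2$. Let $w$ maximize $\tilde a_b$. Its score is positive, so $w$ is $(j,\theta_b+2)$-free. Also $\tilde a_b(w)\ge\tilde t_b-1$ and $\tilde t_b\ge L/2$. By (B.1),
$$D_{(j,i+1)}(w)\ge\tfrac14\big(\Theta(\tilde t_b)-1\big)\ge4 .$$
Since $\theta_{(j,i+1)}=\theta_b+2$, the next block is driven. $\blacksquare$

**Lemma B.5 (Carry).** If $\lambda_{\max}(\nabla^2U(x))<\frac12$, then $\mathcal H=\{w:H_j(w)\ge2\text{ for some }j\}$ contains a local optimum.

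*Proof.* Suppose not. If $\mathcal H$ is empty, put $w^\star=0^n$. Otherwise put $w^\star=N(w')$, where $w'$ maximizes $V$ on $\mathcal H$. In both cases $D_{(j,0)}(w^\star)=4$ for every $j$, and $V\le V(w^\star)-1$ on $\mathcal H$.

We prove by induction on $j\le n$ that
$$j'\ge j\ \text{ and }\ H_{j'}(w')>\theta_{(j,0)}\quad\Longrightarrow\quad V(w')\le V(w^\star)-2^j.\tag{B.2}$$
The case $j=0$ holds because $\theta_{(0,0)}=2$.

Assume (B.2) for $j$. Then $w^\star$ is $(j,\theta_{(j,0)})$-free, so $(j,0)$ is driven. Apply Lemma B.4 along chain $j$, up to its register $b$. We obtain a $(j,\theta_b+1)$-free word $w_j$ with $H_j(w_j)\ge L/2>\theta_{(j,0)}$. By (B.2),
$$V(w_j)\le V(w^\star)-2^j.\tag{B.3}$$

If $j<n$, take $j'>j$ and $w'$ with $H_{j'}(w')>\theta_{(j+1,0)}=\theta_b+2$. Since $w_j$ is free, $(j',w')\notin\mathcal B_j(w_j)$. Hence
$$V(w')\le V(w_j)-2^j\le V(w^\star)-2^{j+1},$$
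which is (B.2) for $j+1$.

At $j=n$, inequality (B.3) gives $V(w_n)<0$, a contradiction. $\blacksquare$

#### Step 4: From $U$ to $f$

Put $\Lambda=R/(6nL)\ge n/(6\delta)$ and define
$$f(y)=-\min_x\Big\{\Lambda U(x)+\tfrac12\|x-y\|^2\Big\}.$$
By Lemma B.3, $\Lambda\nabla^2U\succeq-I/(2n)$. Hence the minimizer $x(y)$ is unique and $2$-Lipschitz, and
$$\nabla f(y)=x(y)-y,\qquad\nabla^2f(y)=\big(I+\Lambda\nabla^2U(x(y))\big)^{-1}-I.\tag{B.4}$$

*Part 1.* The Hessian bounds follow from (B.4). Since $0\le\Lambda U\le\mathrm{poly}(n)2^{-4n}$, we have $|f|,\|\nabla f\|\le2^{-n}$.

The function $U$ is a composition of bounded depth of maps whose first four derivatives are $2^{O(n)}$, together with rescalings by $1/s_b=2^{O(n^2)}$. Its first four derivatives are thus $2^{O(n^2)}$. Differentiating (B.4) gives the same bound for $f$.

*Part 2.* Given a point $x'$, let $\mathcal L$ be the union of the lists $\mathcal L(z'_b)$ over all blocks. By Lemma B.2, on the ball of radius $2^{-n^3}$ around $x'$, every $w\notin\mathcal L$ has $r_w(z_b)\le\frac23$ in every block. Such words contribute nothing to the sums defining the penalties and the initial drives.

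If $w$ lies outside $\mathcal L^+=\mathcal L\cup N(\mathcal L)\cup\{0^n\}$, then all its scores are at most $\frac23+\frac16<1$. It therefore contributes a known constant to each $\operatorname{smax}$. So $U$ is determined exactly on this ball by the values of $V$ and $N$ on $\mathcal L^+$.

The ellipsoid method finds a point $x'$ within $2^{-2n^3}$ of $x(y)$ using $\mathrm{poly}(n)$ evaluations of $U$. We then know $U$ near $x(y)$, and hence $f$ near $y$.

With the explicit family, the lists are computable in polynomial time. Each $e^{\beta r_w}$ is a sum of $q$ products of rapidly converging one-dimensional series. After factoring out the largest terms, $r_w$ and each $\operatorname{smax}$ can be evaluated to $p$ bits in polynomial time. The same then holds for $U$ and $f$.

*Part 3.* If $\lambda_{\max}(\nabla^2U(x(y)))\ge\frac12$, then (B.4) gives
$$\lambda_{\min}(\nabla^2f(y))<-1+2/\Lambda<-(1-\delta).$$
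So under the hypothesis of part 3, Lemma B.5 applies at $x(y)$. From the given approximation of $y$, we compute a point $x'$ within $2^{-n^3}$ of $x(y)$. Its list $\mathcal L$ contains $\mathcal H$, and testing each word in $\mathcal L$ produces a local optimum. $\blacksquare$
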